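# On symmetric gradient flows initialized near maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belabbas proved that a generic gradient flow, started at a random point close to a maximum, ends at one of two minima with high probability. We ask which symmetries are compatible with this phenomenon. A symmetry can force the flow through a chain of saddles, at each of which the trajectories may separate again. We answer the question for finite groups and for compact abelian groups. If each isotropy group is transitive on the unit spheres of the nontrivial irreducible subspaces of its slice representation, then generically two orbits of minima attract almost all the mass near a maximum. Otherwise, there are open sets of invariant functions and metrics for which no orbit attracts more than a prescribed small fraction. In the first case, we locate the two orbits by a shortest-word computation in character groups.

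## 1. Introduction

Belabbas [4] showed that a generic gradient flow keeps almost no memory of an initialization near a maximum. Most trajectories leave along one of two *principal flow lines*, tangent to the most unstable direction. After a small perturbation, these lines end at minima, which then attract almost all the mass.

The perturbation step fails in the presence of symmetry. Consider a reflection of the sphere, and an invariant function whose restriction to the mirror circle has one maximum $p$ and one minimum $s$. Suppose that, on the sphere, $s$ is a saddle and $p$ is a maximum whose most unstable direction is along the mirror. Then both principal flow lines end at $s$, and no small invariant perturbation changes this. Larger groups force longer chains of saddles. Such connections are a familiar obstacle in equivariant Morse theory [2, 5]. They lead to the following question, which to our knowledge has not been considered:

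*For which group actions does the two-minima theorem remain true, when minima are counted up to symmetry?*

Passages near saddles have been studied in several related settings. Kifer [7] showed that a small noise leaves a saddle along the most unstable direction. Bakhtin [1] iterated this along heteroclinic networks, assuming that certain entries of the linearized flow along the connections are nonzero. Symmetry can force these entries to vanish. Propagating exponents from saddle to saddle, as we do, is standard in the stability theory of symmetric heteroclinic cycles [9, 12], where the cycle is given in advance. In learning theory, saddle-to-saddle limits have been described for particular symmetric losses, namely matrix factorization under alignment hypotheses [10] and diagonal linear networks [11]. Alignment near minima is studied in [3].

### 1.1 Statement of the main result

Let a compact Lie group $G$ act smoothly on a closed manifold $M$. The isotropy group $G_x$ of a point $x$ acts on the **slice representation** $N_x:=T_xM/T_x(Gx)$. A **pair** $(F,g)$ consists of an invariant smooth function and an invariant Riemannian metric. The function is **$G$-Morse** if its Hessian is nondegenerate on $N_s$ at every critical point $s$. We use the $C^\infty$ topology, and call a property **generic** if it holds on a countable intersection of open dense sets.

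Fix a measure $\mu$ with smooth positive density and a Riemannian distance $d$, with balls $B_\delta(p)$. For an orbit $O$, let $W^s(O)$ be the set of points whose trajectory under $-\nabla^gF$ converges to $O$, and set
$$P_\delta(p,O):=\frac{\mu(B_\delta(p)\cap W^s(O))}{\mu(B_\delta(p))}.$$

**Definition 1.** The action is **round** if, for every $x$, the group $G_x$ is transitive on the unit sphere of each nontrivial irreducible subspace of $N_x$.

**Theorem 1.**

*(i) Suppose that the action is round and that each isotropy group is finite or abelian. Then, for each $G$-Morse $F$ and generic $g$ (resp. each $g$ and generic $F$), the following holds. For every maximum or saddle $p$, there are orbits of minima $O_+(p)$ and $O_-(p)$ such that*
$$\lim_{\delta\to0}P_\delta(p,O)=\tfrac12\mathbf 1_{O=O_+(p)}+\tfrac12\mathbf 1_{O=O_-(p)}\quad\text{for every orbit }O.\tag{1}$$
*The two orbits coincide if $G_p$ acts nontrivially on the most unstable eigenspace at $p$.*

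*(ii) Suppose that the action is not round. Then, for each $g$ and each $\varepsilon>0$, there is a $G$-Morse $F$ such that every pair close to $(F,g)$ has a maximum $p$ with*
$$\limsup_{\delta\to0}P_\delta(p,O)<\varepsilon\quad\text{for every orbit }O.$$

For trivial $G$ and a maximum $p$, part (i) is the theorem of [4], in the $C^\infty$ topology. For effective actions on connected manifolds, the criterion takes the following forms.

- For a **finite group**, the two-minima theorem survives if and only if every isotropy group is of the form $(\mathbb Z/2)^k$. Thus it survives for two interchangeable agents, and fails for three or more. It survives for the reflections in the sides of a square, and fails for an equilateral triangle.
- For a **circle action**, it survives if and only if no isotropy group is $\mathbb Z/k$ with $k\ge3$.
- It survives for every **torus action** with connected isotropy groups.

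The orbits $O_\pm(p)$ are given by an explicit rule (Definition 3). In general, they are *not* found by following the principal flow line out of each successive saddle.

### 1.2 Overview of the proof

A trajectory started at distance $\delta$ from $p$ reaches each saddle with eigencoordinates of sizes $\delta^{a_i}$. It leaves along the eigenspace whose coordinate first grows to size one. Equivariance gives lower bounds on the exponents $a_i$. Extending the terminology of [4], we call a gradient *simple* if these bounds are attained for almost every initial direction.

For a simple gradient, the exponents do not depend on the initial direction, and roundness makes every branching after the first one a symmetry. This yields (1), as we show in Proposition 1. Proposition 2 shows that simple gradients are generic. For part (ii), we place many traps along the inequivalent exits from a maximum.

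### 1.3 Terminology and conventions

Maxima and minima are local. We write $\varphi_t$ for the flow of $-\nabla^gF$. The **rates** at a critical point $s$ are the eigenvalues of $-\operatorname{Hess}F$ on $N_s$, so that positive rates are **unstable**. Two curves agree **modulo $G$** if they have the same projection to $M/G$. We fix an Ad-invariant inner product on the Lie algebra of $G$.

## 2. Preliminaries

A **slice** with group $H$ is an $H$-invariant submanifold $S$ such that $G\times_HS\to M$ is a diffeomorphism onto an open set. Smooth $H$-invariant functions on $S$ then correspond to smooth $G$-invariant functions on $GS$. Every point $x$ lies in a slice with group $G_x$, equivariantly diffeomorphic to a ball in $N_x$.

The $G$-Morse functions are open and dense among invariant functions [14]. Each has finitely many critical orbits, and each trajectory converges to one of them. Under a small perturbation, a critical point $s$ moves continuously within its slice. By uniqueness, it remains fixed by $G_s$.

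We need the gradient version of a standard reduction [5, 8].

**Lemma 1.** *Let $S$ be a slice with group $H$. There is an $H$-invariant metric $g_S$ on $S$, depending continuously on $g$, such that for every invariant $F$ the gradient trajectories of $(F|_S,g_S)$ agree modulo $G$ with those of $(F,g)$.*

*Proof.* Let $\mathfrak m$ be the orthogonal complement of the Lie algebra of $H$. Then $T_zM=T_zS\oplus\mathfrak mz$ for $z\in S$. Let $g_S$ be the quotient metric on $T_zS\cong T_zM/\mathfrak mz$. Since $dF$ vanishes on $\mathfrak mz$, we have $-\nabla^gF(z)=Y(z)+\xi(z)z$, with $Y=-\nabla^{g_S}(F|_S)$ and $\xi(z)\in\mathfrak m$. If $\dot z=Y(z)$ and $\dot\sigma=\sigma\xi(z)$ in $G$, then $\sigma z$ is a trajectory of $-\nabla^gF$. ∎

The proof in [4] uses a $C^1$ linearization. Higher-order terms matter here, so we use a smooth one.

**Theorem 2 (Sternberg [13]).** *Let a smooth vector field vanish at the origin. Suppose that its eigenvalues there satisfy no relation $\lambda_i=\sum m_j\lambda_j$ with integers $m_j\ge0$ and $\sum m_j\ge2$. Then it is smoothly conjugate to its linear part near the origin.*

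**Definition 2.** A $G$-Morse pair is **independent** if the eigenspaces in each $N_s$ are irreducible under $G_s$, and the rates, listed once for each eigenspace at each critical orbit, are algebraically independent over $\mathbb Q$.

**Corollary 3.** *Let $s$ be a critical point of an independent pair, let $H=G_s$, and let $N_s=\bigoplus V_i$ be the eigenspace decomposition, with rates $\lambda_i$. There is an arbitrarily small slice through $s$ with $H$-equivariant coordinates $z_i\in V_i$, $|z_i|<2$, in which the flow of Lemma 1 is $\dot z_i=\lambda_iz_i$.*

*Proof.* Let $\Lambda$ be the linear part of $Y$. Theorem 2 gives a map $\psi$ with $d\psi(s)=\mathrm{Id}$ and $d\psi\cdot Y=\Lambda\psi$. Both identities persist when we average $\sigma^{-1}\psi\sigma$ over $\sigma\in H$. It remains to restrict and rescale. ∎

We call such coordinates a **chart**, and require them to extend to the closed polydisc. A **system of charts** consists of one chart for each critical orbit, together with its translates by $G$.

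Charts need not depend continuously on the pair. The next lemma lets us avoid this difficulty. We use the Kuratowski–Ulam theorem [6, 8.41]: a subset of a product of Polish spaces that has the Baire property is meager if and only if a generic section is meager.

**Lemma 2.** *Let $E_0$ be a closed subspace of a separable Fréchet space $E$, and let $B\subset E$ have the Baire property. If $B$ meets every coset of $E_0$ in a relatively meager set, then $B$ is meager.*

*Proof.* The set $\{(\theta,f)\in E\times E_0\mid\theta+f\in B\}$ is the image of $B\times E_0$ under a homeomorphism of $E\times E_0$. It has the Baire property and meager sections, so it is meager. Hence $B\times E_0$ is meager, and so is $B$. ∎

## 3. Proof of the main result

Until Section 3.4, we assume the hypotheses of Theorem 1(i). For an independent pair, each $V_i$ can then be identified with $\mathbb R$ or $\mathbb C$, with $H$ acting by a character $\chi_i:H\to U(1)$. Indeed, this is automatic for abelian $H$, and for finite $H$ roundness forces $\dim V_i=1$. If $\chi_i\ne1$, then $H$ is transitive on the unit sphere of $V_i$.

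### 3.1 Itineraries and simple gradients

Fix an independent pair and a system of charts. Let $\lambda_u>0$ be a rate at $s$, and let $e\in V_u$ be a unit vector, viewed as a point of the chart. We call its trajectory an **axis**. The principal flow lines correspond to the largest rate.

The isotropy group along the axis is $K:=\ker\chi_u$. Set $W:=\bigoplus_{j\ne u}V_j$. The space $V_u$ is spanned by $e$ and $T_e(He)$, and $F$ decreases strictly along the axis. Therefore, for any $T>0$, the map
$$(t,\zeta)\mapsto\varphi_t(e+\zeta),\tag{2}$$
restricted to a neighborhood of $[0,T]\times\{0\}$ in $\mathbb R\times W$, parametrizes a slice with group $K$. On this slice, the gradient flow is generated by $\partial_t$.

The axis converges to a critical orbit $Gs'$, whose data we mark with primes. For $T$ large, the point $y:=\varphi_T(e)$ lies in a translate of the chart of this orbit. We take $s'$ to be the center of that translate, so that $K\subset H'$, and
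$$|y_i|\le1\ \text{ for all }i,\qquad y_i=0\ \text{ if }\lambda_i'>0.\tag{3}$$
The restrictions $\chi_i'|_K$ do not depend on these choices. Indeed, two translates containing $y$ differ by an element of $H'$, and the characters of $K$ form a discrete set.

Writing $\varphi_T(e+\zeta)=\exp(\xi)\Psi(\zeta)$, with $\xi\in\mathfrak m'$ small, defines a smooth $K$-equivariant germ $\Psi:(W,0)\to(N_{s'},y)$. It satisfies
$$\varphi_T(e+\zeta)\in G\,\Psi(\zeta).\tag{4}$$

Given positive numbers $b_j$, $j\ne u$, assign the **weight** $b_j$ to the variables $\zeta_j$ and $\bar\zeta_j$. For a character $\chi$ of $K$, define the weighted word length
$$|\chi|_b:=\min\Big\{\sum_{j\ne u}|k_j|b_j\ \Big|\ k_j\in\mathbb Z,\ \ \prod_{j\ne u}\chi_j^{k_j}=\chi\text{ on }K\Big\}.$$

**Lemma 3.** *If $y_i=0$, then $d\Psi_i(0):W\to V_i'$ is onto. For every $i$, the number $|\chi_i'|_b$ is finite, and the Taylor series of $\Psi_i$ has no term of smaller weight.*

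*Proof.* By (2), the space $T_yM$ is spanned by $T_y(Gy)$, $\nabla F(y)$ and $d\varphi_T(W)$. Project it to the chart along $\mathfrak m'y$. The first two pieces map into $T_y(H'y)+\mathbb R\Lambda'y$, whose $i$th component vanishes if $y_i=0$. This proves the first claim.

If $y_i=0$, it follows that $\chi_i'=\chi_j^{\pm1}$ on $K$ for some $j$. If $y_i\neq0$, then $\chi_i'=1$ on $K$. In both cases, $|\chi_i'|_b$ is finite.

Finally, a monomial $\prod\zeta_j^{m_j}\bar\zeta_j^{\,n_j}$ can occur in $\Psi_i$ only if $\prod\chi_j^{m_j-n_j}=\chi_i'$ on $K$. Its weight is then at least $\sum|m_j-n_j|b_j\ge|\chi_i'|_b$. ∎

Let $L_i$ be the sum of the terms of $\Psi_i$ of weight exactly $|\chi_i'|_b$. By Taylor's theorem,
$$\zeta_j=\delta^{b_j}(c_j+o(1))\ \text{ for all }j\quad\Longrightarrow\quad\Psi_i(\zeta)=\delta^{|\chi_i'|_b}\big(L_i(c)+o(1)\big).\tag{5}$$

Now let $p$ be a maximum or saddle, with most unstable eigenspace $V_1$. If $\chi_1=1$, let $\Omega$ be either of the half-spaces $\{w\in N_p\mid\pm w_1>0\}$. Otherwise, let $\Omega=N_p$.

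**Definition 3 (Itinerary).** The **itinerary** of $(p,\Omega)$ starts at $s=p$, with exponents $a_i=1$ and coefficients $\alpha_i(w)=w_i$ for $w\in\Omega$. A step from $(s,a,\alpha)$ consists of the following.

1. Let $u$ minimize $a_i/\lambda_i$ among the unstable indices, and set
$$b_j:=a_j-\frac{\lambda_j}{\lambda_u}a_u,\qquad j\ne u.$$
2. Follow the axis through $e=1\in V_u$ to its limit orbit $Gs'$. At the first step, if $\Omega$ is a half-space, take instead $e=\pm1$ according to its sign. Choose $\sigma(w)\in H$ with $\sigma\alpha_u=|\alpha_u|e$, and set
$$c_j:=|\alpha_u|^{-\lambda_j/\lambda_u}\,\sigma\alpha_j.$$
3. If $s'$ is a minimum, stop. Otherwise, set
$$a_i':=|\chi_i'|_b,\qquad\alpha_i'(w):=L_i(c(w)).$$

The step is **simple** if $s'$ is a minimum, or if $\alpha_i'(w)\ne0$ for all $i$ and almost every $w\in\Omega$. In the latter case, the itinerary continues from $(s',a',\alpha')$.

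We check that this is well defined. After a simple step, every unstable index has $a_i'>0$, since otherwise $L_i=y_i=0$. In particular, its character is nontrivial. Thus $\sigma$ exists at the next step, by roundness.

The exponents $a_i$ lie in the field generated by the rates at the earlier critical orbits. These orbits are distinct from $Gs$, because $F$ decreases. Independence therefore excludes a tie $a_i/\lambda_i=a_j/\lambda_j$ between unstable indices. Hence $u$ is unique and every $b_j$ is positive.

On the set where all $\alpha_i\ne0$, the class of $c$ modulo $K$ is a continuous function of the class of $\alpha$ modulo $H$. By (5), the class of $\alpha'$ modulo $H'$ is the same for every equivariant germ satisfying (4). Changing $T$ replaces $\alpha'$ by some $e^{t\Lambda'}\alpha'$, which affects neither simplicity nor the next value of $c$.

**Definition 4 (Simple gradients).** A pair is **simple** if it is independent and, for some system of charts, all steps of all its itineraries are simple.

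The route of an itinerary does not involve the coefficients. It is determined by the rates, the characters and the endpoints of the axes.

**Example.** Let $G=(\mathbb Z/2)^2$ fix a maximum $p$ in dimension four. Suppose that the characters at $p$ are $1,\chi_2,\chi_3,\chi_4=\chi_2\chi_3$, all distinct, with rates close to $10,9,9,1$. Suppose also that a principal flow line ends at a saddle where the last three directions are unstable. Then
$$b\approx(0.1,\,0.1,\,0.9),\qquad(a_2',a_3',a_4')\approx(0.1,\,0.1,\,0.2),$$
because the fourth coordinate is fed by the product $\zeta_2\zeta_3$. If the unstable rates at the saddle are close to $2,1,3$, the exit is along $\chi_2$, which is not the principal direction. If they are close to $2,1,6$, the exit is along $\chi_4$, whereas linearizing $\Psi$ would predict $\chi_2$.

### 3.2 Proof of the main theorem for simple gradients

Each itinerary of a simple pair ends at an orbit of minima. Let $O_\pm(p)$ be the ends for the two half-spaces. If $\Omega=N_p$, let both denote the end of the single itinerary.

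**Proposition 1.** *For a simple pair, equation (1) holds with these orbits.*

*Proof.* For almost every $w\in\Omega$, all coefficients along the itinerary are nonzero. Fix such a $w$, and let $x_\delta$ be points that agree modulo $G$ with $\delta w+o(\delta)$ in the chart of $p$. We claim that, at each stage $(s,a,\alpha)$, the trajectory of $x_\delta$ passes modulo $G$ through a point of the chart with
$$z_i=\delta^{a_i}(\alpha_i(w)+o(1))\quad\text{for all }i.\tag{6}$$

This holds at $p$. Assume that it holds at $s$, and run the linear flow until $|z_u|=1$. For $j\ne u$, the $j$th coordinate becomes
$$|z_u|^{-\lambda_j/\lambda_u}z_j=\delta^{b_j}\big(|\alpha_u|^{-\lambda_j/\lambda_u}\alpha_j+o(1)\big).$$
Since $b_j>0$ and each $|z_j|$ is monotone in time, the trajectory has remained in the chart. Its $u$th coordinate tends to $\alpha_u/|\alpha_u|$ as $\delta\to0$. We can thus move this coordinate to $e$ by elements of $H$ that tend to $\sigma(w)$.

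Modulo $G$, the trajectory therefore passes through $e+\zeta$, with $\zeta_j=\delta^{b_j}(c_j(w)+o(1))$. If $s'$ is not a minimum, (4) and (5) give (6) at $s'$, which proves the claim. If $s'$ is a minimum, then $W^s(Gs')$ is an open invariant set containing $e$. It then contains $x_\delta$ for all small $\delta$.

Apply this to $x_\delta=\exp_p(\delta v)$, where $\exp$ is the exponential map of the metric defining $d$ and $v$ lies in its unit ball. Then $w=\pi(v)$ for a linear surjection $\pi:T_pM\to N_p$. The normalized measure on $B_\delta(p)$ pulls back to a measure on the unit ball whose density tends uniformly to a constant. The preimage of a half-space under $\pi$ occupies half of this ball. Equation (1) follows by dominated convergence. ∎

### 3.3 Simple gradients are generic

Let $E$ be the space of invariant functions if $g$ is fixed, and the space of invariant symmetric $2$-tensors if $F$ is fixed. We regard pairs as points $\theta$ of an open subset of $E$.

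It suffices to prove genericity in a small neighborhood $\mathcal U$ of each $G$-Morse pair. Choose invariant open tubes around its critical orbits, with disjoint closures, and let $U$ be their union. We take $\mathcal U$ so small that each of its pairs has one critical orbit in each tube, and no others.

#### 3.3.1 Independence of the rates

**Lemma 4.** *Independent pairs are generic in $\mathcal U$.*

*Proof.* The representations $N_s$ do not vary over $\mathcal U$, and the linearized flow preserves their isotypic components. On a component made of $m$ irreducible copies, list the $m$ corresponding rates in increasing order. This gives a continuous vector $\lambda(\theta)$. The pair is independent if and only if $R(\lambda(\theta))\ne0$ for every nonzero integer polynomial $R$.

Each of these countably many conditions is open. For density, decompose each $N_s$ orthogonally into irreducible subspaces $V_i$ of eigenvectors. We can add to $F$ an invariant function equal to $\sum\varepsilon_i|z_i|^2$ near $s$ in the slice. Alternatively, we can change $g$ invariantly so as to multiply it by $1+\varepsilon_i$ on $V_i$. Either operation moves the rates independently over an open set. ∎

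#### 3.3.2 Removing a cancellation

As in [4], we perturb inside a flow box. Here we must make $L_i(c(w))$ nonzero for almost all $w$ at once. We use a perturbation whose effect is explicit precisely at those $w$ where this quantity vanishes.

**Lemma 5.** *Take an independent pair in $\mathcal U$ and charts contained in $U$. Suppose that, at some step, $L_i(c(w))$ vanishes on a set of positive measure. Then there is a smooth family of pairs $\theta_\varepsilon$ through the given pair with the following properties.*

1. *It is constant on $U$, and leaves the earlier steps unchanged.*
2. *Let $L_i^\varepsilon$ be the part of weight $a_i'$ of the $i$th component of the germ (4) for $\theta_\varepsilon$. For almost every $w$, we have $L_i^\varepsilon(c(w))\ne0$ for all sufficiently small $\varepsilon\ne0$.*

*Proof.* We have $y_i=0$, since otherwise $L_i$ is the nonzero constant $y_i$. Hence $d\Psi_i(0)$ is onto.

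Choose $k$ attaining the minimum in $|\chi_i'|_b$. Set $Q_0=\prod\zeta_j^{k_j}$, where a negative power $\zeta_j^{k_j}$ stands for $\bar\zeta_j^{\,|k_j|}$. Then $Q_0(c(w))\ne0$ almost everywhere. If $V_i'=\mathbb C$, let $Q=Q_0$. If $V_i'=\mathbb R$, let $Q=\operatorname{Re}(\kappa Q_0)$, with $|\kappa|=1$ chosen so that $Q(c(w))\ne0$ almost everywhere; this excludes only countably many $\kappa$. In both cases, $Q:W\to V_i'$ is $K$-equivariant and has weight $a_i'$.

The axis joins two different tubes, so it lies outside $\bar U$ at some time $t_0\in(0,T)$. On the slice (2), define
$$f(t,\zeta):=\beta(t)\,\eta(\zeta)\,\langle\Psi_i(\zeta),Q(\zeta)\rangle.$$
Here $\beta\ge0$ is a bump function at $t_0$, and $\eta$ is a $K$-invariant cutoff equal to one near zero. The function $f$ is $K$-invariant, so it extends to a $G$-invariant function on $M$. If its support is small, it avoids $\bar U$. It also avoids the earlier axes, on which $F>F(s)$.

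If $g$ is fixed, take the function $F+\varepsilon f$. If $F$ is fixed, take the metric given on the support of $f$ by
$$g_\varepsilon^{-1}=g^{-1}+\varepsilon\left(\frac{\nabla f\otimes\nabla F+\nabla F\otimes\nabla f}{|\nabla F|^2}-\frac{\langle\nabla f,\nabla F\rangle}{|\nabla F|^4}\,\nabla F\otimes\nabla F\right),$$
and equal to $g$ elsewhere. In both cases, the new gradient is $\nabla F+\varepsilon\nabla f$. This gives the first property.

By Lemma 1, the new flow agrees modulo $G$ with that of $\partial_t-\varepsilon\nabla^{g_S}f$ on the slice. In time $T$, the latter sends $(0,\zeta)$ to a point $(T+\tau_\varepsilon(\zeta),\Phi_\varepsilon(\zeta))$. We may therefore take
$$\Psi^\varepsilon(\zeta)=e^{\tau_\varepsilon(\zeta)\Lambda'}\,\Psi(\Phi_\varepsilon(\zeta))$$
in (4). View $\Psi_i$ as a function on the slice that does not depend on $t$. Differentiating at $\varepsilon=0$ gives
$$\partial_\varepsilon\Psi_i^\varepsilon=-\int_0^T d\Psi_i(\nabla^{g_S}f)\,dt+O(|\Psi_i|).$$
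Near $\zeta=0$, we have $df=\beta\langle d\Psi_i,Q\rangle+O(|\Psi_i|)$. Hence
$$\partial_\varepsilon\Psi_i^\varepsilon(\zeta)=-A(\zeta)Q(\zeta)+O(|\Psi_i(\zeta)|),\qquad A(\zeta):=\int_0^T\beta(t)\,d\Psi_i\,d\Psi_i^*\,dt,\tag{7}$$
where the adjoint is taken for $g_S$ at $(t,\zeta)$. Since $d\Psi_i(0)$ is onto, $A(0)$ is positive definite.

Each $\Psi_i^\varepsilon$ is $K$-equivariant, so it has no term of weight less than $a_i'$. Evaluate (7) at $\zeta_j=\delta^{b_j}c_j(w)$, divide by $\delta^{a_i'}$, and let $\delta\to0$. If $L_i(c(w))=0$, the error term disappears by (5). For almost every such $w$, we obtain
$$\partial_\varepsilon L_i^\varepsilon(c(w))\big|_{\varepsilon=0}=-A(0)\,Q(c(w))\ne0.$$
Thus, for almost every $w$, the smooth function $\varepsilon\mapsto L_i^\varepsilon(c(w))$ has a nonzero value or a nonzero derivative at zero. This gives the second property. ∎

#### 3.3.3 Genericity of simple gradients

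**Proposition 2.** *Simple pairs are generic in $\mathcal U$.*

*Proof.* Let $E_0\subset E$ consist of the elements that vanish on $U$. Fix an independent pair in $\mathcal U$, and let $\mathcal A$ be the intersection of its $E_0$-coset with $\mathcal U$. All pairs in $\mathcal A$ have the same rates. They also share a system of charts inside $U$, which we fix. Let $\nu$ be the standard Gaussian measure on $N_p$.

*Non-simple pairs are meager in $\mathcal A$.* A non-simple pair has a first non-simple step in some itinerary. We record the following data:

- the starting orbit and the set $\Omega$;
- the critical orbits, exit indices and exponents up to the end of this step;
- an integer time $T$ satisfying (3) for each of these steps;
- an index $i$ and an integer $m$ such that $\nu\{\alpha_i'=0\}\ge1/m$ at the last step.

The exponents lie in a countable field, so there are countably many records. It suffices to show that the set $B\subset\mathcal A$ of pairs with a given record is nowhere dense.

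Let $\theta\in B$, and take the family $\theta_\varepsilon\in\mathcal A$ of Lemma 5. By dominated convergence, for all small $\varepsilon\ne0$,
$$\nu\{w\mid L_i^\varepsilon(c(w))=0\}<1/m.\tag{8}$$
Fix such an $\varepsilon$, and suppose that pairs $\theta^k\in B$ converge to $\theta_\varepsilon$. Their germs (4), at the recorded times, can be chosen to converge smoothly to those of $\theta_\varepsilon$. For almost every $w$, the earlier coefficients of $\theta_\varepsilon$ are all nonzero. For such $w$, each operation in Definition 3 is continuous, so $|\alpha_i'(w;\theta^k)|\to|L_i^\varepsilon(c(w))|$. Fatou's lemma and (8) give
$$\limsup_k\nu\{\alpha_i'(\,\cdot\,;\theta^k)=0\}<1/m,$$
a contradiction. Hence $\theta_\varepsilon\notin\bar B$. Every point of $B$ is thus a limit of points outside $\bar B$, and $B$ is nowhere dense.

*The set of simple pairs has the Baire property.* A system of charts is specified by finitely many smooth maps from closed polydiscs to $M$. It is therefore a point of a Polish space $\mathcal X$. Independence is a $G_\delta$ condition. Being a system of charts for $\theta$ is expressed by open conditions and by identities between continuous functions, so it is a Borel condition on $\mathcal U\times\mathcal X$.

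There are countably many choices of critical orbits, exit indices and integer times along an itinerary. For each choice, the conditions (3) are closed, and the restricted characters are locally constant. The exponents are then Borel, and so are the norms of the coefficients, as functions of the pair, the charts and $w$. The measure of a section of a Borel set is a Borel function of the parameter [6, 17.25]. Hence the simplicity of all steps is a Borel condition on $\mathcal U\times\mathcal X$. Its projection to $\mathcal U$ is an analytic set, and analytic sets have the Baire property [6, 21.6].

By Lemma 2, the independent pairs that are not simple form a meager set. Lemma 4 completes the proof. ∎

Propositions 1 and 2 prove Theorem 1(i).

### 3.4 Actions that are not round

*Proof of Theorem 1(ii).* Balls for any two Riemannian distances on $M$ are uniformly comparable. Since $\varepsilon$ is arbitrary, we may assume that $d$ is invariant.

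Choose a point $p$ and a nontrivial irreducible subspace $V\subset N_p$ on whose unit sphere $H=G_p$ is not transitive. Then $\dim V\ge2$. Invariant polynomials separate orbits, so one of them is nonconstant on this sphere, and its level sets have measure zero. Taking preimages of short closed intervals, we obtain disjoint compact $H$-invariant subsets $C_1,\dots,C_k$ of the sphere. We choose them so that each has normalized measure less than $\varepsilon/2$, and their union has measure greater than $1-\varepsilon/2$.

Use normal coordinates $z=(v,z')\in V\oplus V^\perp$ on a slice at $p$. Let $F_0$ be an invariant function equal to $-|v|^2-\frac12|z'|^2$ near $p$. Fix $r>0$ and $\ell<-r$, both small. Let $Z$ be the $G$-saturation of the small ellipsoid $\{F_0\ge\ell-r\}$ in the slice.

*The initial direction in $V$ is almost preserved.* Consider any pair close to $(F_0,g)$ near $Gp$. It has an $H$-fixed maximum close to $p$. The linearization of the flow of Lemma 1 at this maximum is equivariant and diagonalizable over $\mathbb R$. Its spectral subspace close to $V$ is irreducible, and hence is an eigenspace. After an equivariant affine change of coordinates close to the identity, the flow is
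$$\dot v=\lambda v+O(|z|^2),\qquad\dot z'=Jz'+O(|z|^2),$$
with $\lambda$ close to $2$, $J$ close to $\mathrm{Id}$, and uniform error terms.

Put $\omega=v/|v|$. There are uniform constants $\rho_0,C>0$ such that trajectories cannot leave the cone $|z'|\le|v|$ while $|v|\le\rho_0$, and in this region
$$\tfrac{d}{dt}|v|\ge|v|,\qquad|\dot\omega|\le C|v|.$$
We take $\rho_0$ so small that $F_0>\ell+r$ on a neighborhood of this region. For $\rho<\rho_0$, the direction $\omega$ moves by at most $C\rho$ before $|v|$ reaches $\rho$. Fix $\rho<\rho_0/2$ so small that the sets
$$D_j:=\{|v|=\rho,\ \ |z'|\le\rho,\ \ \operatorname{dist}(\omega,C_j)\le(C+1)\rho\}$$
are disjoint.

Start at $\delta w+o(\delta)$, where the component $w_V$ is nonzero and $w_V/|w_V|\in C_j$. The linear flow brings $w$ into the interior of the cone in finite time, without changing $\omega$. For small $\delta$, the nonlinear trajectory therefore enters the cone while $|v|=O(\delta)$, with $\omega$ changed by $o(1)$. It then passes through $D_j$.

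*Construction of the traps.* For $(F_0,g)$, a trajectory meets $\bigcup_jGD_j$ at most once. Indeed, $|v|$ continues to increase until it equals $\rho_0$, and from then on $F_0$ is smaller than on any $D_j$. The flow thus carries the sets $GD_j$ to disjoint compact invariant subsets $\Gamma_j$ of the level $Z\cap\{F_0=\ell\}$.

Choose invariant smooth functions $\eta_j$ on this level, with disjoint supports, such that $\eta_j=1$ near $\Gamma_j$. Extend them to the shell $Z\cap\{|F_0-\ell|\le r\}$ so that they are constant along trajectories. Let $R_j$ be the support of $\eta_j$ in this shell. Take a smooth function $\beta$ supported in $(\ell-r,\ell+r)$, nonincreasing on $[\ell,\ell+r]$, with $\beta(\ell)=3r$. Set
$$F_1:=F_0-\beta(F_0)\sum_j\eta_j$$
on the shell, and $F_1:=F_0$ elsewhere.

Along the trajectories from $GD_j$ to $\Gamma_j$, we have $\nabla F_1=(1-\beta'(F_0))\nabla F_0$, and the factor is at least one. Hence the $F_1$-trajectories from $GD_j$ also reach $\Gamma_j$, where $F_1=\ell-3r$. On the boundary of $R_j$, we have $F_1=F_0\ge\ell-r$.

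By compactness, the following holds for every pair close to $(F_1,g)$. Trajectories starting near $GD_j$ reach a point of $R_j$ where the function is less than $\ell-2r$, whereas it exceeds $\ell-2r$ on $\partial R_j$. These trajectories never leave $R_j$ afterwards.

*Conclusion.* Draw a vector uniformly from the unit ball of the tangent space at the maximum. Its image $w_V$ is given by an equivariant linear surjection onto $V$. Since $V$ is irreducible and $d$ is invariant, $w_V/|w_V|$ is uniformly distributed on the sphere.

An orbit $O$ meets at most one of the disjoint invariant sets $R_j$. It therefore fails to attract, for small $\delta$, the rays with directions in all but one of the $C_j$. By Fatou's lemma,
$$\limsup_{\delta\to0}P_\delta(p,O)<\varepsilon/2+\varepsilon/2,$$
where $p$ now denotes the perturbed maximum. It remains to take a $G$-Morse $F$ close enough to $F_1$. ∎

## 4. Summary and outlook

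### 4.1 Gradients that are not simple

For finite groups, including the trivial one, independence alone already restricts the limit, whatever saddle connections are present.

**Proposition 3.** *Let a finite group act roundly on an $n$-manifold, let $(F,g)$ be independent, and let $d$ be the distance of $g$. Then, for every critical point $p$ and every orbit $O$, the limit of $P_\delta(p,O)$ exists and is an integer multiple of $2^{-n}$.*

*Proof.* The statement is clear if $p$ is a minimum. Otherwise, all eigenspaces are lines, and we repeat the proof of Proposition 1 with $w$ in a fixed open orthant. We add to the induction hypothesis (6) that each $\alpha_i$ has a constant sign. We can then take $e=\operatorname{sign}\alpha_u$ and $\sigma=1$.

The $b_j$ are linearly independent over $\mathbb Q$. Indeed, a relation $\sum n_jb_j=0$ reads
$$\Big(\sum n_ja_j\Big)\lambda_u=a_u\sum n_j\lambda_j,$$
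and independence forces all $n_j=0$. By Lemma 3, the Taylor series of $\Psi_i$ is nonzero. It therefore has a unique monomial of least weight.

Use this monomial in place of $L_i$, and its weight in place of $a_i'$. The weight is positive if $i$ is unstable, and the new coefficient has a constant sign. The induction thus continues until a minimum is reached. Each orthant is sent to a single orbit, and occupies a fraction $2^{-n}$ of the ball. ∎

### 4.2 Max-min graphs and nonabelian groups

Under the hypotheses of Theorem 1(i), the max-min graph of [4] has an equivariant version. Its vertices are the orbits of maxima and minima, and $Gp$ is joined to $O_+(p)$ and $O_-(p)$. An edge now represents a chain of axes, so it can depend on the rates at the intermediate saddles.

Theorem 1(ii) shows that roundness is necessary for every compact group. We have not proved that it is sufficient when some isotropy group is both infinite and nonabelian. For such groups, the size of an equivariant polynomial can depend on the angles between eigencoordinates as well as on their norms, and the recursion of Definition 3 no longer closes.

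**Open problem.** Which round actions with infinite nonabelian isotropy groups satisfy (1) generically?

### 4.3 Summary

For finite or abelian symmetry, the slice representations alone decide whether initialization near a maximum generically selects two minima up to symmetry. If the action is round, it does, however many saddles lie on the way, and Definition 3 identifies the selected orbits. If the action is not round, the mass can spread robustly over arbitrarily many inequivalent minima.
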